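\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newenvironment{sproof}{\begin{proof}[Proof sketch]}{\end{proof}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Optimal Speedup of Quantized Model Parallelism and Its Quadratic Bandwidth Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Layer-parallel methods give each layer of a network to its own client and exchange quantized activations, in the hope of removing the factor $L$ that backpropagation pays for depth in every step. We determine how much can be gained by arbitrary randomized protocols in which each client knows its layer completely, computes without limit, and broadcasts $B$ bits per round. Consider smooth networks of depth $L$ and width $w$ whose hidden Jacobians lie within $\lambda$ of the identity. For $5w\le B\le c\eps^6w^2/L^3$, the number of rounds needed to reach gradient norm $\eps$ is $\Omega((1+\lambda L)/\eps^2)$ and $O((\lambda L+\log L)/\eps^2)$. Thus, in the worst case over wide networks with general layers, no protocol beats backpropagation by more than a constant factor. For residual layers the optimal speedup is of order $1/\lambda$, up to a logarithm, and five bits per activation attain it. The quadratic dependence on the width is sharp: for small $\eps$ and $B\ge \mathrm{poly}(L)\,\eps w^2$, a second algorithm needs only $O(\log L/\eps^2)$ rounds, whatever $\lambda$ is. At high accuracy, this nearly linear speedup is available with five bits per activation.
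\end{abstract}

\section{Introduction}
Backpropagation evaluates a network of depth $L$ one layer after another, so each gradient step takes about $2L$ sequential stages. Model parallelism tries to remove this factor by letting all layers work at once. Wang et al.\ \cite{wang} do so for Graph-Augmented Multi-Layer Perceptrons (GA-MLPs). Their pdADMM-G algorithm separates the output of a layer from the input of the next and updates all layers in parallel by the Alternating Direction Method of Multipliers (ADMM). Its extension pdADMM-G-Q quantizes the exchanged activations. They report a speedup in time per epoch that grows linearly with $L$, and a saving of up to $45\%$ in communication.

A faster iteration helps only if the number of iterations does not grow by the same factor. The analysis in \cite{wang} concerns a relaxed objective and does not track the depth. It therefore leaves the underlying question open: \emph{when layers exchange few bits, how much sooner than backpropagation can they reach a stationary point of the original objective?} The known lower bound for pipeline parallelism \cite{colin} does not answer this. It confines the iterates to the span of the results of forward and backward passes, whereas an ADMM client solves subproblems and a quantizer leaves that span.

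In this paper we restrict only the bandwidth. Our contributions are the following, where $w$ is the number of activations passed between two layers and the regularity constants of the layers are fixed.
\begin{itemize}
\item We prove that every protocol with $w\le B\le c\eps^6w^2/L^3$ needs $\Omega((1+\lambda L)/\eps^2)$ rounds. This holds with all-to-all broadcast, so it is not caused by the distance between clients. It holds even when the hidden layers are linear and orthogonal.
\item We give an algorithm, QSweep, that needs $O((\lambda L+\log L)/\eps^2)$ rounds with five bits per activation. The two bounds match when $\lambda L\ge\log L$.
\item We show that the depth barrier disappears at quadratic bandwidth. The extension QSweep-J needs $O(\log L/\eps^2)$ rounds plus a term of order $1/\eps$. For any fixed network size, five bits per activation give a speedup of order $L/\log L$ as $\eps\to0$.
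\end{itemize}
Section \ref{sec:related} reviews earlier work. Section \ref{sec:alg} formulates the problem and presents both algorithms. Section \ref{sec:analysis} states the bounds, Section \ref{sec:disc} discusses their scope, and Section \ref{sec:concl} concludes. Complete proofs are in the Appendix.

\section{Related Work}\label{sec:related}
\textbf{Layer-Parallel Training.} Layers have been decoupled by ADMM \cite{taylor,wang,xu}, by delayed gradients \cite{huo}, and by multigrid in the depth direction \cite{gunther,jiang}. Highway backpropagation \cite{fagnou} iterates along the residual path. DeepPCR and DEER \cite{danieli,lim} apply Newton's method to the forward pass, and Gonzalez et al.\ \cite{gonzalez} relate its convergence to the stability of the dynamics. Our algorithms use these last two kinds of iteration. They also borrow the quantization of changes in activations from \cite{aqsgd}, and the reuse of stale matrices from lazy Hessian methods \cite{doikov}. What we add on this side is a round bound for the whole training run at a constant number of bits per activation.

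\textbf{Lower Bounds.} The closest result is due to Colin, Dos Santos and Scaman \cite{colin}. They prove an $\Omega(L/\eps^2)$ bound for smooth nonconvex objectives under the span restriction, by splitting the hard function of Carmon et al.\ \cite{carmon} between layers. That argument is unavailable here, since a client who knows its part of that function knows the hidden directions. We keep the idea of a chain-structured objective from \cite{carmon}, but hide the chain among decoys. Our communication problem is a continuous relative of pointer chasing \cite{nw}. Langberg et al.\ \cite{langberg} give a tight bound for one matrix chain product over $\mathbb F_2$ on a line network. We need real matrices, broadcast, and many successive products. We use two standard devices: couplings obtained from concentration of measure, in the spirit of Marton \cite{marton}, and the fact that a short message says little about a random entry of a long list, as in bounds for set disjointness \cite{byjks}.

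\section{The QSweep Algorithm}\label{sec:alg}
\subsection{Problem Formulation}
\begin{table}[h]
\centering
\caption{Main Notation}
\begin{tabular}{cl}\hline
$L$, $w$ & Number of layers; number of activations between two layers.\\
$\theta_l$, $p_l$, $u_l$ & Parameters and input of layer $l$; gradient of the loss in its output.\\
$K$, $\lambda$ & Regularity constant; distance of the hidden Jacobians from the identity.\\
$B$, $\eps$ & Bits broadcast per client and round; target gradient norm.\\
$A_l$ & Public substitute for the Jacobian of layer $l$.\\ \hline
\end{tabular}
\end{table}
Let $L\ge2$ and $0<\eps\le1$. Norms are Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm.
\begin{problem}\label{prob:train}
Let $p_1=0$, let $p_{l+1}=f_l(\theta_l,p_l)\in\R^w$ for $l<L$, and let $F(\theta)=f_L(\theta_L,p_L)\in\R$. Find $\theta=(\theta_1,\dots,\theta_L)$ with $\|\nabla F(\theta)\|\le\eps$.
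\end{problem}
The input data are part of $f_1$, which does not depend on $p_1$. The labels and the loss are part of $f_L$. The blocks $\theta_l$ have arbitrary finite dimensions.
\begin{assumption}\label{ass}
For public constants $K\ge2$ and $\lambda\in[0,2]$:
\begin{enumerate}
\item[(a)] $\nabla F$ is $1$-Lipschitz and $F(0)-\inf F\le1$;
\item[(b)] each $f_l$ and its derivative are $K$-Lipschitz, and $\|f_l(0,0)\|\le K$ for $l<L$;
\item[(c)] $\|\partial_pf_l\|\le K^{1/L}$ and $\|\partial_pf_l-I\|\le\lambda$ for $1<l<L$.
\end{enumerate}
\end{assumption}
Part (a) is a choice of units. Every nonexpansive layer satisfies (c) with $\lambda=2$. Residual layers $p\mapsto p+\lambda g_l(\theta_l,p)$ with $g_l$ $1$-Lipschitz in $p$ satisfy it when $K\ge e^{\lambda L}$.

Client $l$ knows $f_l$. In each round of a \emph{protocol}, all clients simultaneously broadcast $B$ bits. A message is any measurable function of the sender's layer, the earlier messages, and shared randomness. At the end, client $l$ outputs $\theta_l$. This model includes pdADMM-G run in finite precision and pdADMM-G-Q. Gradient descent by backpropagation takes $O(L/\eps^2)$ rounds with real-valued messages, and this is our baseline.

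\subsection{The QSweep Algorithm}
Both passes of backpropagation evaluate a chain $z_0=0$, $z_i=\varphi_i(z_{i-1})\in\R^w$ for $1\le i<L$. Here $\varphi_1$ is constant, and different maps belong to different clients. In the forward chain, $z_i=p_{i+1}$. Given approximate inputs $\hat p=(\hat p_l)$, the backward chain is
\[
u_{L-1}(\theta,\hat p)=\nabla_pf_L(\theta_L,\hat p_L),\qquad u_{l-1}(\theta,\hat p)=\partial_pf_l(\theta_l,\hat p_l)^Tu_l(\theta,\hat p).
\]

A \emph{sweep} evaluates a chain with the help of public matrices $A_i$, where $A_1=0$. It has parameters $\Gamma\ge1$ and $\kappa\ge0$, and starts from public estimates $\hat z_i$ with error at most $E_0$, where $\hat z_0=0$. Put
\begin{equation}\label{eq:rho}
a=1+5\kappa\Gamma,\qquad \varrho=2\Gamma^2La^LE_0,
\end{equation}
and initialize $s_i=\hat z_i-A_i\hat z_{i-1}$. In round $k=0,1,\dots$, the owner of $\varphi_i$ broadcasts
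\begin{equation}\label{eq:msg}
\varphi_i(\hat z_{i-1})-A_i\hat z_{i-1}-s_i,
\end{equation}
with each coordinate rounded to the nearest multiple of $R_{i,k}/(2\sqrt w)$, where $R_{i,k}=\frac{12}5\Gamma E_0a^i2^{-k}$. Every client adds this message to $s_i$ and then recomputes $\hat z_i=A_i\hat z_{i-1}+s_i$ for $i=1,\dots,L-1$. The sweep stops once $2^{-k}\varrho\le E:=\eps/(24K^4L^2)$.

Algorithm \ref{alg} uses $A_l=I$ for the hidden layers, $\Gamma=1$ and $\kappa=\lambda$. In the first iteration $E_0=K^2L$ for both sweeps. Later, $E_0=2K^2L\eps$ for the forward sweep and $E_0=3K^5L^2\eps$ for the backward sweep.

\begin{algorithm}[h]
\caption{The QSweep Algorithm for Problem \ref{prob:train}}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\theta=0$, $\hat p=0$, $\hat u=0$.
\LOOP
\STATE Update $\hat p$ by a sweep of the forward chain with the matrices $A_l$.
\STATE Update $\hat u$ by a sweep of the backward chain with the matrices $A_l^T$.
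\STATE In parallel, set $g_l=\partial_\theta f_l(\theta_l,\hat p_l)^T\hat u_l$ for $l<L$, and $g_L=\nabla_\theta f_L(\theta_L,\hat p_L)$.
\STATE In parallel, set $c_l=g_l\min(1,\eps/\|g_l\|)$ and broadcast $\lfloor4L\|c_l\|^2/\eps^2\rfloor$.
\STATE If these integers sum to less than $L$, output $\theta$. Otherwise set $\theta_l\leftarrow\theta_l-c_l$ in parallel.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Jacobian Extension of QSweep (QSweep-J)}
Suppose that the hidden Jacobians $\partial_pf_l$ lie in a public space of matrices of dimension $D$. One can always take $D=w^2$. If $\eps>\eps_0:=1/(2500K^6L^3)$, QSweep-J simply runs QSweep. Otherwise it performs the first iteration as above, and afterwards uses
\[
\Gamma=K,\qquad\kappa=1/(KL),\qquad S=\lfloor1/(8K^4L^2\eps)\rfloor .
\]
In iterations $1,1+S,1+2S,\dots$, just before line 7, each hidden client broadcasts a new matrix $A_l$ with $\|A_l\|\le K^{1/L}$ and $\|A_l-\partial_pf_l(\theta_l,\hat p_l)\|\le\kappa/2$. It picks $A_l$ from a public net with at most $(1+4K^2L)^D$ elements, which exists by the usual volume argument. This takes $O(\lceil D/B\rceil\log(KL))$ rounds.

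\section{Complexity Analysis}\label{sec:analysis}
This section states the results with sketches of their proofs. All implied constants are absolute.
\begin{definition}[Round Complexity]
$\mathcal R$ is the least number of rounds of a protocol that solves Problem \ref{prob:train} with probability at least $2/3$ on every network satisfying Assumption \ref{ass}.
\end{definition}
The first lemma shows that a sweep halves its error bound in every round.
\begin{lemma}[Sweep Accuracy]\label{lem:sweep}
Suppose that every product of consecutive matrices $A_i$ has norm at most $\Gamma$, and that $z\mapsto\varphi_i(z)-A_iz$ is $\kappa$-Lipschitz on the ball of radius $\varrho$ around $z_{i-1}$. Then $\|\hat z_i-z_i\|\le2^{-k}\varrho$ after $k$ rounds, and every message fits in $5w$ bits.
\end{lemma}
\begin{sproof}
When the error of $s_i$ is weighted by $a^{-i}$, the earlier layers pass on at most $1/5$ of the current bound, and rounding adds at most $3/10$.
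\end{sproof}
\begin{theorem}[Complexity of QSweep]\label{th:up1}
If $B\ge5w$, QSweep solves Problem \ref{prob:train} deterministically in $O\big((\lambda L+\log(KL))/\eps^2\big)$ rounds.
\end{theorem}
\begin{theorem}[Complexity of QSweep-J]\label{th:up2}
If $B\ge5w$, QSweep-J solves Problem \ref{prob:train} deterministically in
\[
O\Big(\log(KL)\Big(\frac1{\eps^2}+\frac{K^6L^4\lceil D/B\rceil}{\eps}\Big)\Big)
\]
rounds.
\end{theorem}
\begin{sproof}
There are $O(\eps^{-2})$ iterations, and each sweep starts close to its target. The parameters move by only $O(\eps)$ per iteration, so a transmitted Jacobian stays accurate for order $1/\eps$ iterations.
\end{sproof}

The lower bound rests on the following communication problem. Let $\sigma$ be the uniform distribution on the unit sphere of $\R^m$, and write $\mathrm{dir}(z)=z/\|z\|$.
\begin{problem}[Planted Relay]\label{prob:relay}
For $1\le l\le n$, player $P_l$ holds independent Haar matrices $Q_{l,1},\dots,Q_{l,T}\in SO(m)$. Player $P_0$ holds $v_0\sim\sigma$ and $T$ tables. For $j=1,\dots,T$, put
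\[
x_{j,1}=v_{j-1},\qquad x_{j,l+1}=Q_{l,j}x_{j,l},\qquad k_j=\mathrm{dir}(x_{j,n+1}+\tau\gamma_j),
\]
where $\tau>0$, and $\gamma_j\sim N(0,I/m)$ and $v_j\sim\sigma$ are fresh. Table $j$ consists of $M$ key--value pairs $(k_{j,i},v_{j,i})$. The planted pair $(k_j,v_j)$ occupies a uniformly random position. The other pairs, called decoys, are independent with law $\sigma\otimes\sigma$. The players broadcast simultaneously in rounds, and $P_1$ must find $v_T$.
\end{problem}
\begin{definition}[Hidden Vector]
A random unit vector $X$ is $(\delta,\xi)$-hidden given $H$ if, on an extension of the probability space, there is $X'\sim\sigma$ independent of $H$ with $\PP[\|X-X'\|>\delta]\le\xi$.
\end{definition}
The next lemma says that a vector can be passed through at most one rotation per round, unless a player sends a substantial part of a whole matrix.
\begin{lemma}[Relay Bound]\label{lem:relay}
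Suppose that
\[
m\ge\max(T,4),\qquad C\ge6nTm,\qquad \delta:=34n\sqrt C/m\le1,\qquad M\ge m^{24}e^{4m\delta^2/\tau^2}.
\]
Consider a deterministic protocol with $nT$ rounds and fixed message lengths, in which each player sends at most $C$ bits in total. Then $v_T$ is $(0,\,0.01+2/m)$-hidden given the transcript and the input of $P_1$.
\end{lemma}
\begin{sproof}
After $C$ bits, a Haar matrix can still be coupled to a fresh one so that the two move a uniform vector to points $O(\sqrt C/m)$ apart. Each round therefore adds only this much to the distance from uniformity. A table resets the distance to zero, because the transcript says almost nothing about one of its $M$ entries.
\end{sproof}
\begin{theorem}[Lower Bound for All Protocols]\label{th:low}
There is an absolute constant $c>0$ such that, for all $L\ge2$, $K\ge2$, $\lambda\in[0,2]$, $\eps\le c$ and $w\le B\le c\eps^6w^2/L^3$,
\[
\mathcal R\ge c\,(1+\lambda L)/\eps^2 .
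\]
This holds even for networks with a linear first layer and linear orthogonal hidden layers.
\end{theorem}
\begin{sproof}
About $\pi/\lambda$ consecutive layers implement one rotation, and the loss stores $T=\Theta(\eps^{-2})$ tables. Each table entry couples two neighboring blocks of parameters. The coupling is too weak for decoys to grow on their own, but strong enough for the planted path, whose links reinforce one another. As a result, every $\eps$-stationary point reveals $v_T$.
\end{sproof}
Theorems \ref{th:up1}--\ref{th:low}, with $D=w^2$, immediately give the main result.
\begin{theorem}[Optimal Speedup and Bandwidth Threshold]\label{th:main}
Let $B\ge5w$ and $\eps\le c$.
\begin{enumerate}
\item[(1)] If $B\le c\eps^6w^2/L^3$ and $\lambda L\ge\log(KL)$, then $\mathcal R=\Theta(\lambda L/\eps^2)$.
\item[(2)] If $B\ge K^6L^4\eps w^2$ and $\eps\le K^{-6}L^{-4}$, then $\mathcal R=O(\log(KL)/\eps^2)$ for every $\lambda$.
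\end{enumerate}
\end{theorem}

\section{Discussion}\label{sec:disc}
\subsection{Speedup}
Fix $K$, a large $L$ and a small $\eps$, take $\lambda=2$ and $B=w^\alpha$, and let $w\to\infty$. For every $1<\alpha<2$ the complexity is $\Theta(L/\eps^2)$, which is the cost of backpropagation. For $\alpha\ge2$ it is $O(\log L/\eps^2)$. So no method that exchanges messages of the size of an activation vector, ADMM included, can guarantee a speedup that grows with depth uniformly in the width. Below the threshold, the gain is set by the architecture: it is of order $1/\lambda$ whenever $\lambda L\ge\log(KL)$.

\subsection{Communication Overheads}
In the range of Theorem \ref{th:main}(1), five bits per activation are as good as $w^{0.99}$ bits per activation, up to a constant factor in the number of rounds. The order of limits matters, however. For fixed $w$ and $B=5w$, part (2) applies as soon as $\eps\le5/(K^6L^4w)$ and $w\ge5$. In a smooth GA-MLP with $|V|$ nodes and $n_l$ neurons in every layer, $w=n_l|V|$ and the Jacobians are block diagonal, so $D=n_l^2|V|$. The factor $\lceil D/B\rceil$ in Theorem \ref{th:up2} is then at most $n_l$, whatever the size of the graph.

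\subsection{Limitations}
The lower bound is a worst-case statement about the class in Assumption \ref{ass}. It does not say that a particular GA-MLP is hard. The hard networks have frozen hidden layers, and their loss is a sum over $TM$ table entries. For $B=O(w)$ one can take $M=w^{24}e^{O(L^3/\eps^4)}$, which is polynomial in the width for fixed $L$ and $\eps$. The upper bounds need smooth layers, so they do not cover ReLU. They count rounds and not arithmetic: recomputing the $\hat z_i$ is a prefix sum in QSweep and a linear recurrence in QSweep-J.

\section{Conclusion}\label{sec:concl}
We have determined the round complexity of quantized model parallelism on wide smooth networks over all protocols, up to an additive logarithm per step. Below a bandwidth quadratic in the width it is governed by $\lambda L$, and above such a bandwidth the depth costs only a logarithm. The two thresholds agree in their power of $w$ but not in their powers of $\eps$ and $L$. Closing that gap remains open.

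\appendix
\subsection{Proofs of the Upper Bounds}
\subsubsection{Proof of Lemma \ref{lem:sweep}}
\begin{proof}
Let $s_i^*=z_i-A_iz_{i-1}$ and $b_k=2\Gamma E_02^{-k}$. We show by induction that $\|s_i-s_i^*\|\le b_ka^i$ after $k$ rounds. Initially the error is at most $(1+\Gamma)E_0\le b_0$. If the claim holds for $k$, unrolling the linear recurrence gives
\[
\|\hat z_i-z_i\|\le\Gamma b_k\sum\nolimits_{j\le i}a^j\le2^{-k}\varrho .
\]
The Lipschitz hypothesis therefore applies, and
\[
\|\varphi_i(\hat z_{i-1})-A_i\hat z_{i-1}-s_i^*\|\le\kappa\Gamma b_k\sum\nolimits_{j<i}a^j\le b_ka^i/5 .
\]
Hence the vector \eqref{eq:msg} has norm at most $\frac65b_ka^i=R_{i,k}$. Rounding changes it by at most $R_{i,k}/4=\frac3{10}b_ka^i$. The new error is at most $(\frac15+\frac3{10})b_ka^i=b_{k+1}a^i$.

By the Cauchy--Schwarz inequality, the absolute values of the $w$ integers produced by rounding sum to at most $2w+w/2$. Writing each in unary, with a sign bit and an end marker, takes at most $4.5w$ bits.
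\end{proof}

\subsubsection{Proof of Theorem \ref{th:up1}}
\begin{proof}
Any product of at most $L$ hidden Jacobians has norm at most $K$. Changing one layer at a time gives
\begin{align}
&\|p_l(0)\|\le K^2L,&&\|p_l(\theta)-p_l(\theta')\|\le K^2L\max\nolimits_j\|\theta_j-\theta_j'\|,\label{eq:sensp}\\
&\|u_l(\theta,\hat p)\|\le K^2,&&\|u_l(\theta,\hat p)-u_l(\theta',\hat p')\|\le K^3L\max\nolimits_j\|(\theta_j,\hat p_j)-(\theta'_j,\hat p'_j)\|.\label{eq:sensu}
\end{align}
The left inequalities justify $E_0$ in the first iteration. Suppose that an iteration ends with all errors at most $E$. Each $\theta_l$ then moves by at most $\eps$, so the next forward sweep starts with error at most $E+K^2L\eps\le2K^2L\eps$. After that sweep, $(\theta_j,\hat p_j)$ has moved by at most $\eps+K^2L\eps+2E\le2K^2L\eps$. So the backward sweep starts with error at most $E+2K^5L^2\eps\le3K^5L^2\eps$.

Thus all values of $E_0$ are valid, and Lemma \ref{lem:sweep} applies with $\Gamma=1$ and $\kappa=\lambda$. By \eqref{eq:rho}, each sweep takes $O(\lambda L+\log(KL))$ rounds, plus $O(\log(1/\eps))$ in the first iteration. Line 6 takes $O(\log L)$ rounds.

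After both sweeps, \eqref{eq:sensu} gives
\[
\|g_l-\nabla_{\theta_l}F\|\le K(E+K^3LE)+K^3E\le3K^4LE=\eps/(8L).
\]
Writing $g=(g_l)$ and $\bar c=(c_l)$, we get $\|g-\nabla F\|\le\eps/8$. If the algorithm stops, then $\|\bar c\|^2<\eps^2/2$. In that case no block was clipped, and $\|\nabla F\|\le\eps/\sqrt2+\eps/8<\eps$. If it continues, then $\|\bar c\|\ge\eps/2$. Since $\ip{g}{\bar c}\ge\|\bar c\|^2$,
\[
F(\theta-\bar c)\le F(\theta)-\|\bar c\|^2+\tfrac\eps8\|\bar c\|+\tfrac12\|\bar c\|^2\le F(\theta)-\eps^2/16 .
\]
There are therefore at most $1+16/\eps^2$ iterations.
\end{proof}

\subsubsection{Proof of Theorem \ref{th:up2}}
\begin{proof}
If $\eps>\eps_0$, use Theorem \ref{th:up1} and $L/\eps^2\le2500K^6L^4/\eps$. Now let $\eps\le\eps_0$. The first iteration takes $O(L+\log(KL/\eps))$ rounds. For later iterations we check the hypotheses of Lemma \ref{lem:sweep}.

Products of the $A_l$ have norm at most $K=\Gamma$, and $a^L\le e^5$. So the forward sweep has $\varrho\le600K^4L^2\eps$. Consider one of the $S$ iterations that follow a transmission, and any $p$ within $\varrho$ of the current $p_l(\theta)$. By \eqref{eq:sensp}, the point $(\theta_l,p)$ is within
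\[
S\eps+K^2LS\eps+E+\varrho\le2K^2LS\eps+601K^4L^2\eps\le1/(2K^2L)
\]
of the point at which $A_l$ was computed. Hence $\|\partial_pf_l(\theta_l,p)-A_l\|\le1/(2KL)+\kappa/2=\kappa$. This is the hypothesis for the forward chain. Taking $p=\hat p_l$ gives it for the backward chain, whose maps are linear.

Each sweep therefore takes $O(\log(KL))$ rounds, and the rest of the proof of Theorem \ref{th:up1} is unchanged. There are $O(1+1/(S\eps^2))=O(K^4L^2/\eps)$ transmissions of matrices, and the bound follows.
\end{proof}

\subsection{Proof of the Relay Bound}
\subsubsection{Preliminary Results}
Put $q=e^{-C/m}$, and note that $\delta\le1$ implies $C\le m^2$. We use two published results.
\begin{itemize}
\item \emph{Concentration} \cite[Theorem 5.17]{meckes}. If $m\ge4$, $Q$ is Haar in $SO(m)$ and $f$ is $1$-Lipschitz for $\|\cdot\|_F$, then $\PP[f(Q)\ge\EE f(Q)+t]\le e^{-mt^2/48}$. Taking the first column gives the same bound for $\sigma$.
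\item \emph{Strassen's theorem} \cite{strassen}. Let $\nu,\nu'$ be probability measures on a compact metric space, and let $U^r$ be the closed $r$-neighborhood of $U$. If $\nu(U)\le\nu'(U^r)+q$ for all closed $U$, then some coupling of $\nu$ and $\nu'$ has distance at most $r$ with probability at least $1-q$.
\end{itemize}
\begin{lemma}\label{lem:couple}
If the law $\nu$ of $Q$ has density at most $e^C$ with respect to Haar measure, then $Q$ can be coupled with a Haar matrix $Q'$ so that $\|Q-Q'\|_F\le20\sqrt{C/m}$ with probability at least $1-q$.
\end{lemma}
\begin{proof}
Let $U$ be closed with $\nu(U)>q$. Its Haar measure exceeds $qe^{-C}\ge e^{-2C}$. Let $f$ be the distance to $U$. Concentration for $-f$ gives $\EE f\le\sqrt{96C/m}\le10\sqrt{C/m}$ under Haar measure. Concentration for $f$ then shows that $f\le20\sqrt{C/m}$ outside a set of Haar measure $e^{-2C}\le q$. Strassen's theorem applies.
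\end{proof}
The admissible couplings form a compact set with a closed graph in $\nu$, so they can be selected measurably in $\nu$.

For $0\le j\le T$, let $\PP_j$ be the input distribution in which tables $1,\dots,j$ are planted and the later tables contain only decoys. The true distribution is $\PP_T$. Under $\PP_{j-1}$ we still define $x_{j,1},\dots,x_{j,n+1}$ and $k_j$ as in Problem \ref{prob:relay}. We regard the planted positions as a part of the input of $P_0$ that the protocol does not read. Let $\Pi_t$ be the transcript of the first $t$ rounds, and put
\[
Z_{j,l}=\big((x_{i,1},\dots,x_{i,n+1},k_i)_{i<j},\ x_{j,1},\dots,x_{j,l-1}\big),\qquad H_{j,l}=\big(Z_{j,l},\ \Pi_{(j-1)n+l-1}\big).
\]
We also allow $(j,l)=(T+1,1)$, with $x_{T+1,1}=v_T$.
\begin{lemma}\label{lem:rect}
Work under $\PP_{j-1}$ and let $Z=Z_{j,l}$.
\begin{enumerate}
\item[(a)] Given $Z$, the inputs of the players are independent, and $x_{j,l}$ is a function of the input of $P_{l-1}$. If $j\le T$, table $j$ has conditional law $(\sigma\otimes\sigma)^{M}$, and $Q_{l,j}$ is conditionally Haar when $l\le n$.
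\item[(b)] For each $t$, the inputs remain independent given $(Z,\Pi_t)$. For each player, with probability at least $1-q$, the law of its input given $(Z,\Pi_t)$ has density at most $e^C$ with respect to its law given $Z$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The entries of $Z$ are generated in order. Each comes from the earlier entries together with either fresh noise or a previously unused part of one player's input. Given $Z$, each used matrix is an independent Haar matrix conditioned to map one specified vector to another. Each planted table has its planted key specified, and also its planted value if that value occurs in $Z$. The vector $v_0$ is specified if it occurs in $Z$. Everything else keeps its original law.

(b) The inputs consistent with a transcript form a product set, so conditioning on it preserves independence. Fix $Z$ and the inputs of all players but one. The at most $2^C$ possible transcripts partition the inputs of that player, and each cell is that player's factor of the corresponding product set. The probability of landing in a cell of mass below $q2^{-C}$ is at most $q$. On every other cell the density is at most $2^C/q\le e^C$.
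\end{proof}
Whenever $X$ is hidden given $H$, we may resample the witness $X'$ from its conditional law given $(H,X)$. We therefore assume that $X'$ is generated from $(H,X)$ and fresh randomness.

\begin{lemma}[Rotation Step]\label{lem:rot}
Let $j\le T$ and $l\le n$. Under $\PP_{j-1}$, if $x_{j,l}$ is $(\delta',\xi)$-hidden given $H_{j,l}$, then $x_{j,l+1}$ is $(\delta'+34\sqrt C/m,\ \xi+3q)$-hidden given $H_{j,l+1}$.
\end{lemma}
\begin{proof}
Write $H=H_{j,l}$, $X=x_{j,l}$ and $Q=Q_{l,j}$. Let $X'$ be the witness for $X$, and let $Y$ collect the inputs of all players other than $P_l$. Let $H^\circ$ consist of $H$ and the message of $P_l$ in the next round.

The factor belonging to $P_l$ in the product set after this round is determined by $H^\circ$. By Lemma \ref{lem:rect}, with probability at least $1-q$ the law of $Q$ given $H^\circ$ has density at most $e^C$. Using Lemma \ref{lem:couple}, generate $Q'$ from $(H^\circ,Q)$ and fresh randomness so that $Q'$ is Haar given $H^\circ$. Where the density bound fails, take $Q'$ independent. Then $\|Q-Q'\|_F\le20\sqrt{C/m}$ with probability at least $1-2q$.

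Given $H$, the input of $P_l$ together with $Q'$ is independent of $(Y,X')$, because $X$ is a function of $(H,Y)$. This has two consequences.

First, $Q'$ is Haar given $(H^\circ,Y,X')$. Since $H_{j,l+1}$ is a function of $(H^\circ,Y)$, the vector $Q'X'$ is uniform and independent of $H_{j,l+1}$.

Second, $X'$ is uniform and independent of $(Q,Q')$. The function $x\mapsto\|(Q-Q')x\|$ is $2$-Lipschitz, and its mean under $\sigma$ is at most $\|Q-Q'\|_F/\sqrt m$. By concentration, it exceeds its mean by $14\sqrt C/m$ with probability at most $e^{-196C/(192m)}\le q$. Thus $\|(Q-Q')X'\|\le34\sqrt C/m$ with probability at least $1-3q$.

Finally, $\|QX-Q'X'\|\le\|X-X'\|+\|(Q-Q')X'\|$.
\end{proof}

\begin{lemma}[Table Step]\label{lem:table}
If $x_{j,n+1}$ is $(\delta,\xi)$-hidden given $H_{j,n+1}$ under $\PP_{j-1}$, then $v_j$ is $(0,\ \xi+q+2m^{-2})$-hidden given $H_{j+1,1}$ under $\PP_j$.
\end{lemma}
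\begin{proof}
Write $Z=Z_{j,n+1}$, $H=H_{j,n+1}$ and $X=x_{j,n+1}$, with witness $X'$. Let $H_+=H_{j+1,1}=(H,X,k_j)$. Under $\PP_{j-1}$, let $\phi_H(k,v)$ be the average over $i\le M$ of the conditional densities, given $H$, of the $i$-th pair of table $j$ with respect to $\sigma\otimes\sigma$.

\emph{The effect of planting.} Let $\mathcal A$ be the event that the input of $P_0$ lies in its factor of the product set of the transcript. By Bayes' rule,
\[
\phi_H(k,v)=\frac1M\sum_{i=1}^M\frac{\PP_{j-1}[\mathcal A\mid Z,\ (k_{j,i},v_{j,i})=(k,v)]}{\PP_{j-1}[\mathcal A\mid Z]} .
\]
Let $W$ consist of $Z$, $k_j$ and the inputs of $P_1,\dots,P_n$. It has the same law under $\PP_{j-1}$ and $\PP_j$. Under $\PP_{j-1}$, the input of $P_0$ is independent of $W$ given $Z$. Under $\PP_j$, the value $v_j$ is uniform and independent of $W$, and the input of $P_0$ is in addition conditioned on a uniformly chosen pair being $(k_j,v_j)$. Planting therefore multiplies the probability of the transcript by $\phi_H(k_j,v_j)$. It follows that
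\begin{equation}\label{eq:lr}
\text{the $\PP_j$-law of $(H_+,v_j)$ has density $\phi_H(k_j,v_j)$ with respect to (the $\PP_{j-1}$-law of $H_+$)}\otimes\sigma .
\end{equation}

\emph{Bad keys are rare.} Put $b=M^{-1/4}$. Call a key $k$ bad for $H$ if $\int|\phi_H(k,v)-1|\,d\sigma(v)>b$, and good otherwise. By Lemma \ref{lem:rect}, outside an event of probability $q$ determined by $H$, the conditional law of table $j$ has relative entropy at most $C$ from the product measure. Relative entropy from a product measure is superadditive over coordinates and convex, so $\phi_H$ has relative entropy at most $C/M$. The inequalities of Pinsker and Markov then show that the set $U_H$ of bad keys satisfies
\[
\sigma(U_H)\le\sqrt{2C/M}\,/\,b\le2mM^{-1/4}.
\]
If $\|x-x'\|\le\delta$, the likelihood ratio of $N(x,\tau^2I/m)$ to $N(x',\tau^2I/m)$ has second moment at most $e^{m\delta^2/\tau^2}$. So the Cauchy--Schwarz inequality gives, for every set $U$,
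\[
\PP[\mathrm{dir}(x+\tau\gamma_j)\in U]\le e^{m\delta^2/(2\tau^2)}\,\PP[\mathrm{dir}(x'+\tau\gamma_j)\in U]^{1/2}.
\]
Under $\PP_{j-1}$, the noise $\gamma_j$ is independent of $(H,X,X')$, and $\mathrm{dir}(X'+\tau\gamma_j)$ is uniform given $H$. By Jensen's inequality and the hypothesis on $M$,
\begin{equation}\label{eq:bad}
\PP_{j-1}[k_j\text{ is bad}]\le\xi+q+e^{m\delta^2/(2\tau^2)}\sqrt{2m}\,M^{-1/8}\le\xi+q+m^{-2}.
\end{equation}

\emph{The new value is hidden.} Let $\ell=\int\phi_H(k_j,v)\,d\sigma(v)$. By \eqref{eq:lr}, the $\PP_j$-average of the total variation distance between $\sigma$ and the law of $v_j$ given $H_+$ equals
\[
\EE_{j-1}\Big[\tfrac12\int|\phi_H(k_j,v)-\ell|\,d\sigma(v)\Big].
\]
For a good key, $|\ell-1|\le b$, and the bracket is at most $b$. For a bad key the bracket is at most $\ell$. Since $\EE_{j-1}\ell=1$,
\[
\EE_{j-1}[\ell\,\mathbf 1_{\rm bad}]=1-\EE_{j-1}[\ell\,\mathbf 1_{\rm good}]\le\PP_{j-1}[k_j\text{ is bad}]+b .
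\]
By \eqref{eq:bad} and $2b\le m^{-2}$, the average distance is at most $\xi+q+2m^{-2}$. A maximal coupling given $H_+$ supplies the witness.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:relay}}
\begin{proof}
The vector $v_0$ is $(0,0)$-hidden given the empty history. For each $j$, apply Lemma \ref{lem:rot} $n$ times and then Lemma \ref{lem:table}. Under $\PP_T$, the vector $v_T$ is then $(0,\xi)$-hidden given $H_{T+1,1}$, with
\[
\xi\le T(3n+1)q+2T/m^2\le4nTe^{-6nT}+2/m\le0.01+2/m .
\]
The history $H_{T+1,1}$ contains the whole transcript. Given this history, the input of $P_1$ is independent of $v_T$ by Lemma \ref{lem:rect}, and hence of the witness.
\end{proof}

\subsection{Proof of the Lower Bound}
\subsubsection{The Hard Objective}
Fix the absolute constants
\[
\eta=1/100,\qquad\tau=\eta/320,\qquad N=2000/\eta^2,\qquad\mu=\eta/(100N),
\]
and the following three functions.
\begin{itemize}
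\item $\psi:\R\to\R$ is smooth, with $\psi=0$ on $(-\infty,\eta]$, $0\le\psi'\le1$, $\psi'=1$ on $[2\eta,1]$, and $\psi'=0$ on $[1+\eta,\infty)$. Thus $0\le\psi(t)\le\min(1,|t|)$, and $\psi(t)\ge t-2\eta$ on $[2\eta,1]$.
\item $\rho(z)=\chi(\|z\|)\,\mathrm{dir}(z)$, where $\chi$ is smooth and concave, equals the identity on $[0,20]$, and is constant on $[40,\infty)$. Thus $\|\rho(z)\|\le\min(\|z\|,40)$, the Jacobian $\rho'$ has norm at most $1$, and the second derivative is bounded independently of $m$. Also, $\rho$ commutes with rotations.
\item $h\ge0$ is the Huber function, with $h(0)=0$ and $\nabla h$ the projection onto the ball of radius $40$.
\end{itemize}
Take an instance of Problem \ref{prob:relay} and let $Q^{(j)}=Q_{n,j}\cdots Q_{1,j}$. For $z=(z_1,\dots,z_T)$ and $y=(y_0,\dots,y_T)$ with blocks in $\R^m$, define
\begin{align*}
\Phi(z,y)&=h(y_0)-\tfrac23\ip{v_0}{\rho(y_0)}+\sum_{j=1}^T\Big(h(y_j)-\tfrac23\sum_{i=1}^M\psi\big(\ip{k_{j,i}}{\rho(z_j)}\big)\ip{v_{j,i}}{\rho(y_j)}\Big),\\
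G(y)&=\Phi\big((Q^{(j)}y_{j-1})_{j=1}^T,\ y\big).
\end{align*}
The function $\Phi$ depends only on the input of $P_0$.

For $j<T$, write $\tilde k_{j,i}=(Q^{(j+1)})^Tk_{j+1,i}$ and $\tilde k_j=(Q^{(j+1)})^Tk_{j+1}$. The \emph{family} of block $j$ consists of the values $v_{j,i}$ (only $v_0$ if $j=0$) and the keys $\tilde k_{j,i}$ (none if $j=T$). Call the instance \emph{regular} if the following two conditions hold:
\begin{itemize}
\item $\|\tilde k_j-v_j\|\le4\tau$ for all $j<T$;
\item every other pair of vectors within a family has inner product at most $\mu$ in absolute value.
\end{itemize}
We have $\|\tilde k_j-v_j\|\le2\tau\|\gamma_{j+1}\|$, and $\|\gamma_{j+1}\|\le2$ except with probability $e^{-m/2}$. In each of the other pairs, one vector is uniform and independent of the other. Hence
\begin{equation}\label{eq:reg}
\PP[\text{not regular}]\le Te^{-m/2}+4(T+1)M^2e^{-\mu^2m/2}.
\end{equation}

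\begin{lemma}[Smoothness]\label{lem:smooth}
For a regular instance, any vector of norm at most $40$ has inner product above $\eta$ with fewer than $N$ keys of any one table. There is an absolute constant $C_0\ge1$ such that each of the $T+1$ summands of $\Phi$ is at least $-C_0$, and has a gradient that is bounded by $C_0$ and is $(C_0/2)$-Lipschitz.
\end{lemma}
\begin{proof}
If there were $N$ such keys, summing them would give $N\eta\le40\sqrt{N(1+N\mu)}$, which is false. So at each point, fewer than $N$ terms of the inner sum have a nonzero value, gradient or Hessian. Each of these is bounded by an absolute constant. Finally, $h\ge0$, and $\nabla h$ is bounded by $40$ and is $1$-Lipschitz.
\end{proof}

\begin{lemma}[Stationary Points Reveal the Path]\label{lem:force}
For a regular instance, if $\|\nabla G(y)\|\le\eta/4$, then $\|y_T\|\le20$ and $\ip{v_T}{y_T}\ge1/2$.
\end{lemma}
\begin{proof}
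We have $\nabla_{y_j}G=\nabla h(y_j)-\frac23\rho'(y_j)(U_j+V_j)$, where $U_0=v_0$, $V_T=0$, and otherwise
\begin{align*}
U_j&=\sum\nolimits_i\alpha_iv_{j,i},&\alpha_i&=\psi\big(\ip{\tilde k_{j-1,i}}{\rho(y_{j-1})}\big),\\
V_j&=\sum\nolimits_i\beta_i\tilde k_{j,i},&\beta_i&=\psi'\big(\ip{\tilde k_{j,i}}{\rho(y_j)}\big)\ip{v_{j+1,i}}{\rho(y_{j+1})}.
\end{align*}
By Lemma \ref{lem:smooth}, each sum has fewer than $N$ nonzero terms. Let $\alpha_*$ and $\beta_*$ be the coefficients of $v_j$ and $\tilde k_j$. For $j=0$, the only $\alpha$-coefficient is $\alpha_*=1$.

\emph{All blocks are bounded.} Let $r=\max_j\min(\|y_j\|,40)$, and suppose that $r\ge20$. At most $N$ unit vectors with pairwise inner products bounded by $\mu$ have a Gram matrix of norm at most $1+N\mu$. So $\sum\alpha_i^2$ and $\sum\beta_i^2$ are each at most $(1+N\mu)r^2$. Moreover, $|\alpha_*\beta_*|\le r$. Apart from the planted pair, all vectors in $U_j+V_j$ are nearly orthogonal, so
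\[
\|U_j+V_j\|^2\le(1+2N\mu)\Big(\sum\alpha_i^2+\sum\beta_i^2\Big)+2|\alpha_*\beta_*|\le2(1+2N\mu)^2r^2+2r\le2.11r^2 .
\]
For a block attaining the maximum, $r=\|\nabla h(y_j)\|\le\frac23\sqrt{2.11}\,r+\eta/4\le0.97r+\eta/4$. This is a contradiction. Hence all $\|y_j\|<20$, and therefore
\begin{equation}\label{eq:fix}
\|y_j-\tfrac23(U_j+V_j)\|\le\eta/4,\qquad|\alpha_i|\le1,\qquad|\beta_i|\le20 .
\end{equation}

\emph{Reduction to a scalar chain.} Put $s_j=\ip{v_j}{y_j}$ and $t_j=\ip{\tilde k_j}{y_j}$, with the convention $\psi(t_{-1})=1$. Take the inner product of the vector in \eqref{eq:fix} with $v_j$. The decoys contribute at most $21N\mu=0.21\eta$ to $\ip{v_j}{U_j+V_j}$. Replacing $\ip{v_j}{\tilde k_j}$ by $1$ changes that quantity by at most $80\tau=\eta/4$. Also, $|t_j-s_j|\le\eta/4$. It follows that, for $j<T$,
\begin{equation}\label{eq:scalar}
\text{both $s_j$ and $t_j$ are within $\eta$ of}\quad\tfrac23\big(\psi(t_{j-1})+\psi'(t_j)s_{j+1}\big),
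\end{equation}
and $s_T$ is within $\eta$ of $\frac23\psi(t_{T-1})$. Backward induction on $j$ gives $s_j\ge-3\eta$ for all $j$. Substituting this back yields
\begin{equation}\label{eq:push}
s_j\ge\tfrac23\psi(t_{j-1})-3\eta\quad(j\le T),\qquad t_j\ge\tfrac23\psi(t_{j-1})-3\eta\quad(j<T).
\end{equation}

\emph{The planted path is active to its end.} We show by induction that $\psi(t_j)\ge0.98$ for $-1\le j<T$. Suppose that $\psi(t_{j-1})\ge0.98$. Then $t_j\ge0.62$ by \eqref{eq:push}. If $t_j<1$, then $\psi'(t_j)=1$ and $\psi(t_j)\ge t_j-0.02$, so \eqref{eq:push} gives $s_{j+1}\ge\frac23t_j-0.044$. Now \eqref{eq:scalar} gives $t_j\ge0.614+\frac49t_j$, that is, $t_j>1.1$. This is a contradiction. Hence $t_j\ge1$ and $\psi(t_j)\ge0.98$. Finally, \eqref{eq:push} gives $s_T\ge0.62$.
\end{proof}

\subsubsection{Proof of Theorem \ref{th:low}}
\begin{proof}
\emph{Parameters.} If $\lambda>0$, let $d=\lceil\pi/\lambda\rceil\le6/\lambda$ and $n=1+\lfloor(L-2)/d\rfloor$. If $\lambda=0$, let $n=1$. In both cases $n<L$ and $1+\lambda L\le11n$. Set
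\[
\zeta=400C_0\eps,\qquad T=\lfloor\zeta^{-2}\rfloor-1,\qquad m=\Big\lfloor\frac w{2T+1}\Big\rfloor,\qquad C=2LTB,
\]
and let $\delta=34n\sqrt C/m$ and $M=\lceil m^{24}e^{4m\delta^2/\tau^2}\rceil$.

The hypothesis on $B$ implies $w\ge L^3/(c\eps^6)$. For small $c$ we have $T=\Theta(\eps^{-2})$ and $m=\Theta(\eps^2w)$, so $m$ exceeds both $T$ and any prescribed constant. Since $B\ge w\ge3m$, we have $C\ge6nTm$. Moreover,
\[
\delta^2=O\big(L^3B/(\eps^6w^2)\big)=O(c),
\]
so we may assume that $\delta\le\tau\mu/8$. Then $M\le e^{\mu^2m/8}$, the probability \eqref{eq:reg} is at most $0.01$, and Lemma \ref{lem:relay} applies.

\emph{The network.} An activation vector consists of a first part with $T$ blocks, a second part with $T+1$ blocks, and padding. Only $\theta_1=(\theta^{(0)},\dots,\theta^{(T)})$ affects the output.
\begin{itemize}
\item The first layer is simulated by $P_1$. It outputs $(Q_{1,j}\theta^{(j-1)})_{j=1}^T$ as the first part, $\theta_1$ as the second part, and zero padding.
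\item Each of $P_2,\dots,P_n$ simulates $d$ consecutive hidden layers. Each layer of $P_l$ multiplies block $j$ of the first part by $Q_{l,j}^{1/d}$ and fixes everything else. Here $Q^{1/d}$ is obtained by dividing the rotation angles of $Q$, taken in $[-\pi,\pi]$, by $d$. Thus $\|Q^{1/d}-I\|\le\pi/d\le\lambda$. Any remaining hidden layers are the identity.
\item The last layer is simulated by $P_0$. It is $f_L(p)=\zeta^2\Phi(p/\zeta)/C_0$, with the padding ignored.
\end{itemize}
Then $F(\theta)=\zeta^2G(\theta_1/\zeta)/C_0$.

Suppose that the instance is regular. The first layer is linear with norm at most $\sqrt2$, and the hidden layers are orthogonal. The summands of $\Phi$ depend on disjoint variables. By Lemma \ref{lem:smooth}, $f_L$ has gradient norm at most $\zeta\sqrt{T+1}\le1$, and its gradient is $\frac12$-Lipschitz. Hence $\nabla F$ is $1$-Lipschitz. Also $F(0)=0$ and $\inf F\ge-\zeta^2(T+1)\ge-1$. So Assumption \ref{ass} holds for every $K\ge2$. Finally, $\|\nabla F(\theta)\|\le\eps$ is equivalent to $\|\nabla G(\theta_1/\zeta)\|\le\eta/4$.

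\emph{The contradiction.} Suppose that a protocol with at most $nT$ rounds succeeds with probability $2/3$ on every network in the class. Extend it arbitrarily to other inputs, and pad it to $nT$ rounds. By averaging, we can fix its randomness so that, with probability at least $0.66$, the random instance is regular and the protocol succeeds.

The players can simulate this protocol. Each of $P_0$ and $P_1$ sends $nTB\le C$ bits. If $n\ge2$, each other player sends $dnTB\le C$ bits, because $dn\le2d(n-1)\le2L$. The identity layers have no private input, so their messages are functions of the transcript.

The vector $y=\theta_1/\zeta$ is a function of the transcript and the input of $P_1$. By Lemma \ref{lem:force}, with probability at least $0.66$ it satisfies $\|y_T\|\le20$ and $\ip{v_T}{y_T}\ge1/2$. By Lemma \ref{lem:relay}, except with probability $0.01+2/m$, the vector $v_T$ equals a uniform vector independent of $y$. So the same event has probability at most $0.01+2/m+e^{-m/3200}$, which is less than $0.1$ for large $m$.

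This contradiction shows that $\mathcal R>nT=\Omega((1+\lambda L)/\eps^2)$.
\end{proof}
\end{document}
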